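\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hmargin=1in,vmargin=.9in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\be}{\bm{e}}
\newcommand{\by}{\bm{y}}
\newcommand{\BA}{\bm{A}}
\newcommand{\BC}{\bm{C}}
\newcommand{\BH}{\bm{H}}
\newcommand{\BL}{\bm{L}}
\newcommand{\BM}{\bm{M}}
\newcommand{\BO}{\bm{O}}
\newcommand{\BP}{\bm{P}}
\newcommand{\BR}{\bm{R}}
\newcommand{\BS}{\bm{S}}
\newcommand{\BT}{\bm{T}}
\newcommand{\BU}{\bm{U}}
\newcommand{\BV}{\bm{V}}
\newcommand{\BW}{\bm{W}}
\newcommand{\BX}{\bm{X}}
\newcommand{\BY}{\bm{Y}}
\newcommand{\BZ}{\bm{Z}}
\newcommand{\BLambda}{\bm{\Lambda}}
\newcommand{\I}{\bm{I}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\lag}{\langle}
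\newcommand{\rag}{\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Od}{O}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\BDG}{BDG}

\begin{document}

\title{\bf A Short Proof of Global Landscape Guarantees for Low-rank Factorization in Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Synchronization over the orthogonal group $\Od(d)$ is often solved through a rank-$p$ Burer--Monteiro factorization of its semidefinite relaxation. Ling proved that this nonconvex problem has no spurious second-order critical point if the dual certificate of the global minimizer has condition number below a threshold $\alpha_G(p,d)$, which is defined by a nested optimization problem. We give a short, elementary proof of this theorem, and in fact of the same statement with the threshold $p/d$. The proof compares two bounds on a single eigenvalue, one from each optimality condition. The threshold $p/d$ is optimal for $d=1$, is strictly larger than $\alpha_G(p,d)$ for $d\geq 2$, and gives a nontrivial guarantee for every $p\geq d+1$.
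\end{abstract}

\section{Preliminaries}

In orthogonal group synchronization, one is given a symmetric matrix $\BA\in\RR^{nd\times nd}$ whose $d\times d$ blocks $\BA_{ij}$ are noisy versions of $\BO_i\BO_j^{\top}$, and one wants to estimate the unknown matrices $\BO_1,\dots,\BO_n\in\Od(d)$.

\paragraph{Least squares and its semidefinite relaxation:}
The least squares estimator minimizes $-\lag \BA,\BZ\BZ^{\top}\rag$ over matrices $\BZ\in\RR^{nd\times d}$ with blocks $\BZ_i\in\Od(d)$. Its semidefinite relaxation minimizes $-\lag\BA,\BX\rag$ over $\BX\succeq0$ with $\BX_{ii}=\I_d$. To a candidate $\BZ$ one attaches the certificate matrix
\[
\BL:=\BDG(\BA\BZ\BZ^{\top})-\BA,
\]
where $\BDG$ symmetrizes the diagonal blocks of a matrix and sets the other blocks to zero. If
\begin{equation}\label{eq:cert}
\BL\BZ=0,\qquad \BL\succeq0,\qquad \lambda_{d+1}(\BL)>0,
\end{equation}
where $\lambda_{d+1}$ is the $(d+1)$-th smallest eigenvalue, then $\BZ\BZ^{\top}$ is the only solution of the relaxation. We call $\lambda_{\max}(\BL)/\lambda_{d+1}(\BL)$ the condition number of $\BL$.

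\paragraph{Low-rank factorization:}
The approach of Burer and Monteiro~\cite{BM03} substitutes $\BX=\BS\BS^{\top}$, where $\BS\in\RR^{nd\times p}$ has its blocks on a Stiefel manifold:
\begin{equation}\label{def:bm}
\min_{\BS\in\St(p,d)^{\otimes n}}-\lag\BA,\BS\BS^{\top}\rag,\qquad
\St(p,d):=\{\BS_i\in\RR^{d\times p}:\BS_i\BS_i^{\top}=\I_d\}.
\end{equation}
For small $p$ this problem has far fewer variables than the relaxation, but it is not convex. Its landscape is called \emph{benign} if all its second-order critical points are global minimizers.

\paragraph{Earlier analyses of the landscape:}
For generic $\BA$ and fixed $d$, a rank $p$ of order $\sqrt n$ makes the landscape benign~\cite{BVB20}. Synchronization data allow a much smaller rank: McRae and Boumal~\cite{MB24} showed that $p\geq d+2$ suffices for noiseless measurements on a connected graph. Ling~\cite{L25} found a criterion in terms of $\BL$ alone, namely a condition number below $(p+d-2)/(2d)$. For $d=1$, Rakoto Endor and Waldspurger~\cite{EW24} used convex duality to reach the optimal threshold $p$. McRae~\cite{M25} shortened their proof and allowed a diagonal preconditioner, while noting that neither proof has an obvious extension to higher-dimensional orthogonal groups.

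The work closest to ours is that of Ling~\cite{L26}, whose Master theorem gives a threshold $\alpha_G(p,d)$ for all $d$. We know of no other proof of that theorem for $d\geq2$. Ling's argument bounds the condition number through the dual of a convex program. It builds dual variables from the covariance of a one-parameter family of Gaussian tangent vectors, optimizes their coefficients, and estimates the outcome in terms of three statistics of $\BS$.

A separate line of work asks how close the \emph{objective value} at a second-order critical point must be to that of the relaxation~\cite{MMMO17}. Wang and Xia~\cite[Theorem 2.1]{WX26} recently gave a sharp answer for $d=1$ by splitting each tangent projector into a multiple of the identity and a traceless part. Gram matrices of projectors are also used in~\cite{GL26}.

Our contribution is a proof of the Master theorem that needs no auxiliary convex program, no random directions and no parameter tuning. It consists of two lemmas and yields the larger threshold $p/d$. The lemma that uses the second-order condition (Lemma~\ref{lem:second}) is a block version of the argument of Wang and Xia, and its idea is theirs. The lemma that uses the first-order condition (Lemma~\ref{lem:first}) turns this kind of approximate optimality into exact optimality. To our knowledge, that lemma, the combination of the two, and the threshold $p/d$ for $d\geq2$ are new.

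\section{Main results}

We write $\lag\BX,\BY\rag=\Tr(\BX\BY^{\top})$ and $\|\BX\|_F^2=\lag\BX,\BX\rag$. The extreme eigenvalues of a symmetric matrix are $\lambda_{\min}$ and $\lambda_{\max}$, and $\be_1,\dots,\be_p$ is the standard basis of $\RR^p$. The indices $i,j$ run over the $n$ blocks.

Since $\BL+\BA$ is block diagonal, the objective in~\eqref{def:bm} equals $\lag\BL,\BS\BS^{\top}\rag$ up to an additive constant. For a feasible $\BS$, set
\begin{equation}\label{def:H}
\BLambda:=\BDG(\BL\BS\BS^{\top}),\qquad \BH:=\BL-\BLambda .
\end{equation}
Thus $\BLambda$ is block diagonal and $\Tr(\BLambda)=\lag\BL,\BS\BS^{\top}\rag$. As in~\cite{L26}, the point $\BS$ is a \emph{second-order critical point} if the Riemannian gradient vanishes and the Riemannian Hessian is positive semidefinite, that is,
\begin{align}
\BH\BS&=0,\label{eq:first}\\
\lag\BH,\dot{\BS}\dot{\BS}^{\top}\rag&\geq0\quad\text{for all }\dot{\BS}\in\RR^{nd\times p}\text{ with }\dot{\BS}_i\BS_i^{\top}+\BS_i\dot{\BS}_i^{\top}=0,\ 1\leq i\leq n.\label{eq:second}
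\end{align}

\begin{theorem}[\bf Main theorem]\label{thm:main}
Let $p>d\geq1$. Assume~\eqref{eq:cert} and
\[
\frac{\lambda_{\max}(\BL)}{\lambda_{d+1}(\BL)}<\frac pd .
\]
Then each second-order critical point $\BS$ of~\eqref{def:bm} has $\BS\BS^{\top}=\BZ\BZ^{\top}$ and is a global minimizer.
\end{theorem}

Section~\ref{ss:compare} shows that this contains the Master theorem. Sections~\ref{ss:tight} and~\ref{ss:app} comment on tightness and on applications, and Section~\ref{ss:roadmap} reduces the proof to the two lemmas.

\subsection{Comparison with $\alpha_G(p,d)$}\label{ss:compare}

We recall the threshold of~\cite{L26}. For $p>d\geq 1$, $0\leq\tau\leq1$ and $x>0$, let
\[
r(\tau):=2(d-1)\tau^2+p-d,\qquad q(\tau):=(d-2)\tau^2-2(d-1)\tau+d,
\]
\begin{equation}\label{def:G}
G(x,\tau):=\sup_{\substack{0\leq u\leq w\leq v\leq1\\ v>0}}
\left\{q(\tau)\frac uv\Big(2-\frac{pu}{p-d}\Big)+d\tau^2\frac wv\Big(2-\frac{pdw}{pd-1}\Big)-\frac{(1-dv)_+u^2}{x\,d\,v^2}\right\},
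\end{equation}
where $z_+=\max\{z,0\}$. Then $\alpha_G(p,d)$ is the largest $\alpha$ such that
\begin{equation}\label{def:alpha}
r(\tau)\alpha^{-1}\geq G(1-\alpha^{-1},\tau)\quad\text{for some }\tau\in[0,1].
\end{equation}

\begin{proposition}[\bf Upper bound on $\alpha_G$]\label{prop:compare}
For all $p>d\geq1$,
\[
\alpha_G(p,d)\leq 1+\frac{p-d}{d+1-d^{-1}}\leq\frac pd,
\]
and the second inequality is strict if $d\geq2$.
\end{proposition}

Theorem~\ref{thm:main} and Proposition~\ref{prop:compare} together give Ling's theorem in full.

\begin{theorem}[{\bf Master theorem}, {\cite[Theorem 2.1]{L26}}]\label{thm:master}
Let $p>d\geq 1$. If~\eqref{eq:cert} holds and $\lambda_{\max}(\BL)/\lambda_{d+1}(\BL)<\alpha_G(p,d)$, then each second-order critical point $\BS$ of~\eqref{def:bm} has $\BS\BS^{\top}=\BZ\BZ^{\top}$ and is a global minimizer.
\end{theorem}

Table~\ref{tab:compare} shows the size of the gain. A threshold is informative only when it exceeds $1$. This is true of $p/d$ for all $p>d$, including the case $p=d+1$, $d\geq4$, which~\cite{L26} does not cover.

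\begin{table}[h!]
\centering
\caption{The two thresholds. The values of $\alpha_G$ are taken from~\cite[Table 1]{L26}.}\label{tab:compare}
\medskip
\begin{tabular}{c|cccccccc}
\hline
$(p,d)$ & $(p,1)$ & $(3,2)$ & $(4,2)$ & $(11,2)$ & $(4,3)$ & $(9,3)$ & $(5,4)$ & $(10,5)$\\
\hline
$\alpha_G(p,d)$ & $p$ & 1.1141 & 1.4831 & 4.0925 & 1.0103 & 2.1605 & $<1$ & 1.4869\\
$p/d$ & $p$ & 1.5 & 2 & 5.5 & $4/3$ & 3 & 1.25 & 2\\
\hline
\end{tabular}
\end{table}

\subsection{Tightness of the bound}\label{ss:tight}

Spurious second-order critical points can occur at condition number $2p/(d+1)$; see~\cite{EW24} for $d=1$ and~\cite[Theorem 2.9(b)]{L26} for general $d$. The threshold $p/d$ is therefore optimal for $d=1$, and in general it is within a factor $2d/(d+1)<2$ of optimal. Ling conjectures that $2p/(d+1)$ is the true threshold. We do not settle this for $d\geq2$.

\subsection{Applications}\label{ss:app}

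The applications in~\cite[Section 2.3]{L26} use the data only through a bound on the condition number, so $p/d$ can take the place of $\alpha_G(p,d)$ there. For instance, suppose that $\BA_{ij}$ is $\BO_i\BO_j^{\top}$ plus $\sigma$ times a standard Gaussian matrix, and put $\eta=C\sigma\sqrt{d/n}\,(\sqrt d+4\sqrt{\log n})$ for a large enough absolute constant $C$. By the estimates of~\cite{L25}, as recalled in~\cite[Section 2.3]{L26}, if $\eta<1$ then with high probability~\eqref{eq:cert} holds and the condition number is at most $(1+\eta)/(1-\eta)$. On that event, Theorem~\ref{thm:main} gives a benign landscape for any $p\geq d+1$ as soon as $\eta<(p-d)/(p+d)$.

\subsection{Roadmap of the proof}\label{ss:roadmap}

We estimate the smallest eigenvalue of the matrix $\BH$ in~\eqref{def:H} from both sides. In the next two lemmas, $p>d$, condition~\eqref{eq:cert} holds, and $\BS\in\St(p,d)^{\otimes n}$.

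\begin{lemma}[\bf First-order bound]\label{lem:first}
If $\BS$ satisfies~\eqref{eq:first} and $\BS\BS^{\top}\neq\BZ\BZ^{\top}$, then
\[
\lambda_{\min}(\BH)\leq-\lambda_{d+1}(\BL).
\]
\end{lemma}

\begin{lemma}[\bf Second-order bound]\label{lem:second}
If $\BS$ satisfies~\eqref{eq:second}, then
\[
\lambda_{\min}(\BH)\geq-\frac dp\,\lambda_{\max}(\BL).
\]
\end{lemma}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
At a second-order critical point with $\BS\BS^{\top}\neq\BZ\BZ^{\top}$, the lemmas give $\lambda_{d+1}(\BL)\leq(d/p)\lambda_{\max}(\BL)$, contrary to the hypothesis. Hence $\BS\BS^{\top}=\BZ\BZ^{\top}$ and $\lag\BL,\BS\BS^{\top}\rag=0$. This is the least possible value because $\BL\succeq0$.
\end{proof}

For Lemma~\ref{lem:first}, the quadratic form of $\BH$ is negative at $\BZ$. Subtracting from $\BZ$ a combination of the columns of $\BS$ leaves the value of the form unchanged, and a suitable combination shortens $\BZ$ by the required amount. For Lemma~\ref{lem:second}, recall the classical treatment of a rank-deficient $\BS$~\cite{JBAS10,BVB20}: if $\BS\be=0$ with $\be\neq0$, then $\by\be^{\top}$ is tangent for every $\by\in\RR^{nd}$, and so $\BH\succeq0$. In general the blocks $\BS_i$ have no common null vector. Following~\cite{WX26}, we project each $\be_k$ onto the kernel of each block and sum over $k$.

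\section{Proof}

The three proofs below use only elementary linear algebra and rely on no cited result.

\subsection{The first-order bound}

\begin{proof}[\bf Proof of Lemma~\ref{lem:first}]
Define
\[
\BW:=\Big(\I_{nd}-\frac1n\BS\BS^{\top}\Big)\BZ,\qquad
\delta:=\Big\lag\I_{nd}-\frac1n\BZ\BZ^{\top},\BS\BS^{\top}\Big\rag=\Big\lag\I_{nd}-\frac1n\BS\BS^{\top},\BZ\BZ^{\top}\Big\rag .
\]
The two expressions for $\delta$ agree because $\|\BS\|_F^2=\|\BZ\|_F^2=nd$.

Since $\BZ^{\top}\BZ=n\I_d$, the matrix $\I_{nd}-n^{-1}\BZ\BZ^{\top}$ is the orthogonal projection onto the complement of the range of $\BZ$. So $\delta\geq0$. If $\delta=0$, then $\BS=\BZ\BM$ for some $\BM\in\RR^{d\times p}$, and $\BS_1\BS_1^{\top}=\I_d$ forces $\BM\BM^{\top}=\I_d$ and thus $\BS\BS^{\top}=\BZ\BZ^{\top}$. Therefore $\delta>0$.

Each $\BS_i^{\top}\BS_i$ is an orthogonal projection, so $\BS^{\top}\BS=\sum_i\BS_i^{\top}\BS_i\preceq n\I_p$. Hence $\I_{nd}-n^{-1}\BS\BS^{\top}$ has its eigenvalues in $[0,1]$ and dominates its own square. The second expression for $\delta$ then gives
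\begin{equation}\label{eq:W}
\|\BW\|_F^2\leq\delta .
\end{equation}

Finally,
\[
\lag\BH,\BW\BW^{\top}\rag=\lag\BH,\BZ\BZ^{\top}\rag=-\Tr(\BLambda)=-\lag\BL,\BS\BS^{\top}\rag\leq-\lambda_{d+1}(\BL)\,\delta<0 .
\]
The first equality uses $\BH\BS=0$, and the second uses $\BL\BZ=0$ and $\BZ_i\BZ_i^{\top}=\I_d$. The inequality that follows them uses $\BL\succeq\lambda_{d+1}(\BL)(\I_{nd}-n^{-1}\BZ\BZ^{\top})$, a consequence of~\eqref{eq:cert}. Thus $\BW\neq0$, and~\eqref{eq:W} yields
\[
\lambda_{\min}(\BH)\leq\frac{\lag\BH,\BW\BW^{\top}\rag}{\|\BW\|_F^2}\leq-\lambda_{d+1}(\BL).\qedhere
\]
\end{proof}

\subsection{The second-order bound}

\begin{proof}[\bf Proof of Lemma~\ref{lem:second}]
Let $c:=1-d/p\in(0,1)$. The orthogonal projection $\BP_i:=\I_p-\BS_i^{\top}\BS_i$ has trace $p-d=cp$, so $\BC_i:=\BP_i-c\I_p$ is traceless. Consequently
\begin{equation}\label{eq:center}
\Tr(\BP_i\BP_j)=c^2p+\Tr(\BC_i\BC_j),\qquad \Tr(\BC_i^2)=cp-c^2p=cd .
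\end{equation}

Fix a unit vector $\by\in\RR^{nd}$ with blocks $\by_i\in\RR^d$. For $1\leq k\leq p$, let $\BV^{(k)},\BU^{(k)}\in\RR^{nd\times p}$ have the blocks
\[
\BV^{(k)}_i:=\by_i\be_k^{\top}\BP_i,\qquad \BU^{(k)}_i:=\by_i\be_k^{\top}\BC_i .
\]
The positive semidefinite matrices $\BT:=\sum_k\BV^{(k)}(\BV^{(k)})^{\top}$ and $\BR:=\sum_k\BU^{(k)}(\BU^{(k)})^{\top}$ have the blocks $\BT_{ij}=\Tr(\BP_i\BP_j)\,\by_i\by_j^{\top}$ and $\BR_{ij}=\Tr(\BC_i\BC_j)\,\by_i\by_j^{\top}$. By~\eqref{eq:center},
\[
\BT_{ii}=cp\,\by_i\by_i^{\top},\qquad \BT=c^2p\,\by\by^{\top}+\BR,\qquad \Tr(\BR)=cd .
\]

Since $\BP_i\BS_i^{\top}=0$, each $\BV^{(k)}$ is an admissible $\dot{\BS}$ in~\eqref{eq:second}. Summing over $k$ gives $\lag\BL-\BLambda,\BT\rag\geq0$. As $\BLambda$ is block diagonal and $\BR\succeq0$, we obtain
\[
cp\,\by^{\top}\BLambda\by=\lag\BLambda,\BT\rag\leq\lag\BL,\BT\rag\leq c^2p\,\by^{\top}\BL\by+cd\,\lambda_{\max}(\BL).
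\]
Divide by $cp$ and use $c\,\by^{\top}\BL\by\leq\by^{\top}\BL\by$. The result is $\by^{\top}\BH\by\geq-(d/p)\lambda_{\max}(\BL)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:compare}}

\begin{proof}
The second inequality, and its strictness for $d\geq2$, follow by comparing $d+1-d^{-1}$ with $d$. For the first, it is enough to consider $\alpha>1$ and $\tau$ satisfying~\eqref{def:alpha}. Put $x=1-\alpha^{-1}\in(0,1)$. Choosing $u=xv$ and $w=v$ in~\eqref{def:G} and letting $v\to0$ bounds $G$ from below, so that
\[
(2d\tau^2+p-d)(1-x)\geq r(\tau)(1-x)\geq G(x,\tau)\geq2q(\tau)x+2d\tau^2-\frac xd .
\]
Rearranging, and using $2q(\tau)+2d\tau^2=d+1+(d-1)(2\tau-1)^2$, we get
\[
(p-d)(1-x)\geq\big(2q(\tau)+2d\tau^2-d^{-1}\big)x\geq(d+1-d^{-1})\,x .
\]
Hence $\alpha-1=x/(1-x)\leq(p-d)/(d+1-d^{-1})$. This proves the proposition, and with it Theorem~\ref{thm:master}.
\end{proof}

\end{document}
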